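\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{Ass}{Assumption}[section]
\newtheorem{Ex}{Example}[section]

\newcommand{\Hb}{\mathbb{H}}
\newcommand{\Ub}{\mathbb{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rA}{\mathrm{A}}
\newcommand{\rB}{\mathrm{B}}
\newcommand{\rC}{\mathrm{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}

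\begin{document}

\title[Controllability under Nonlocal Conditions]{Persistence and Loss of Approximate Controllability for Fractional Order Hemivariational Inequalities under Nonlocal Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Hemivariational inequalities; approximate controllability; Riemann--Liouville derivative; nonlocal initial condition; counterexample}
\subjclass[2020]{93B05, 34G25, 35R11, 49J40}

\begin{abstract}
This paper studies how far the multipoint initial condition of Gupta and Dabas can be generalized without losing approximate controllability. We consider Riemann--Liouville hemivariational inequalities of order $\frac12<\alpha<1$ with compact solution operator and bounded Clarke subdifferential, and assume that the linear system with the ordinary initial condition is approximately controllable. First, we prove that approximate controllability survives every nonlocal condition given by a scalar measure that integrates $t^{\alpha-1}$, and every finite multipoint condition with bounded operator coefficients. No smallness or nonresonance is required. Next, we show that these two extensions cannot be combined. For the Dirichlet Laplacian on a bounded domain, and any finite sampling measure whose support is the whole time interval, we construct arbitrarily small nonnegative weights, smooth in space and supported in a prescribed open set, for which controls acting outside that set never give a dense reachable set. If the support of the measure misses an interval, small weights do not destroy approximate controllability. Finally, we apply the results to heat conduction.
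\end{abstract}

\maketitle

\section{\textbf{Introduction}}

Hemivariational inequalities describe systems whose constitutive laws come from nonsmooth and nonconvex potentials. They go back to Panagiotopoulos \cite{Pan}, and are usually treated as inclusions involving the Clarke subdifferential \cite{Cla}. For media with memory the time derivative is replaced by a fractional one \cite{Pod}. If this is the Riemann--Liouville derivative of order $\alpha$, the initial datum is the value at $t=0$ of the fractional integral $I^{1-\alpha}x$.

A nonlocal initial condition ties this datum to later states. In the parabolic problems of Chabrowski \cite{Cha} and Deng \cite{Deng}, the weights given to the later states may depend on the space variable, and there may be infinitely many sampling times. Controllability has been studied under narrower conditions. Mahmudov \cite{Mah17} allows a nonlinear nonlocal term, but requires it to be uniformly bounded, which excludes nonzero linear terms. Chen, Zhang and Li \cite{CZL} use a Green function to treat finitely many small constant coefficients for the Caputo derivative. Gupta and Dabas \cite{GD} consider Riemann--Liouville hemivariational inequalities with
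\begin{equation}\label{GDcond}
I^{1-\alpha}x(t)|_{t=0}=\sum_{k=1}^m c_kx(t_k),\qquad c_k\in\R,\qquad \sum_{k=1}^m|c_k|t_k^{\alpha-1}<\frac{\Gamma(\alpha)}{M},
\end{equation}
where $M$ bounds the semigroup. In \cite{CZL,GD}, approximate controllability of the linear \emph{nonlocal} system is a hypothesis. In the example of \cite{GD}, what is checked is the criterion for the \emph{ordinary} initial condition. This raises the question of the present paper: for which nonlocal conditions is the ordinary criterion enough?

For the ordinary initial condition, approximate controllability is known for fractional diffusion \cite{FY} and, under suitable assumptions, for semilinear equations and hemivariational inequalities \cite{LL,KDP}. There are also negative results, for stronger properties. L\"u and Zuazua \cite{LZ} rule out control to rest, and Chorfi, Et-tahri and Maniar \cite{CEM} rule out null controllability of the Caputo heat equation by bounded interior controls. We show that an arbitrarily small nonlocal term can destroy even approximate controllability, and we determine the sampling measures for which this happens.

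Let $\Hb$ and $\Ub$ be real separable Hilbert spaces, $J=[0,b]$ and $\frac12<\alpha<1$. We consider
\begin{equation}\label{P}
\begin{cases}
\langle-{}^R\mathrm D^\alpha x(t)+\rA x(t)+\rB u(t),v\rangle+F^0(t,x(t);v)\ge0,\quad t\in J,\ v\in\Hb,\\[2pt]
I^{1-\alpha}x(t)|_{t=0}=\cN x:=\displaystyle\int_{(0,b]}\rC(t)x(t)\dd\mu(t).
\end{cases}
\end{equation}
Here $\rA$ generates a $C_0$-semigroup $\cT$ with $M=\sup_{t\ge0}\|\cT(t)\|<\infty$, $\rB\in\mathcal L(\Ub,\Hb)$, $u\in L^2(J,\Ub)$, and $F^0$ is the Clarke directional derivative of $F(t,\cdot)$. The \emph{sampling measure} $\mu$ is a finite positive Borel measure on $(0,b]$, whose support is taken in $J$. The weight $\rC:(0,b]\to\mathcal L(\Hb)$ is Bochner measurable and satisfies
\[
\|\rC\|_\mu:=\int t^{\alpha-1}\|\rC(t)\|\dd\mu(t)<\infty .
\]
For a multipoint condition, $\|\rC\|_\mu$ is the last sum in \eqref{GDcond}.

Condition \eqref{GDcond} has finitely many times and scalar coefficients. We prove that either restriction can be dropped, but not both. Assume compactness of the solution operator, boundedness of $\partial F$ and the ordinary controllability criterion (Assumption \ref{ass}).
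\begin{enumerate}
\item If $\rC(t)$ is scalar, or if $\mu$ has finite support, then \eqref{P} is approximately controllable, whatever the size of $\|\rC\|_\mu$ (Theorem \ref{pos}).
\item Let $\rA$ be the Dirichlet Laplacian on a bounded domain, and let the controls vanish on some nonempty open set. If $\supp\mu=J$, then approximate controllability fails for some multiplication operators $\rC(t)=c(t,\cdot)$, where $c$ is nonnegative, smooth in space and arbitrarily small. For $F=0$, the closure of the reachable set has infinite codimension (Theorem \ref{neg}).
\item In the setting of (2), the condition $\supp\mu=J$ is necessary. Without it, every weight with $\|\rC\|_\mu<\Gamma(\alpha)/2$ preserves approximate controllability (Corollary \ref{dich}).
\end{enumerate}
The failure in (2) is caused by the fractional derivative. It does not occur for the classical heat equation with interior control on a smooth domain (Example \ref{ex2}).

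The scalar case in (1) is proved by averaging over the zeros of the Mittag-Leffler function and comparing the result with the Blaschke condition. The proof of (2) uses that fractional diffusion damps high frequencies only algebraically, while its kernel is smooth off the diagonal. A similar contrast underlies \cite{CEM}. We use it to build a compactly supported adjoint state shell by shell, in the tradition of the nonuniqueness examples of Pli\'s \cite{Pli}. In (3) we continue a Laplace transform around its branch point, a device known from inverse source problems \cite{JK,CJKL}.

\section{\textbf{Preliminaries}}

For $\beta>0$ we write $I^\beta$ for convolution in time with $t^{\beta-1}/\Gamma(\beta)$, and ${}^R\mathrm D^\alpha=\frac{\mathrm d}{\mathrm dt}I^{1-\alpha}$. The space $C_{1-\alpha}(J,\Hb)$ consists of the functions $x$ for which $t^{1-\alpha}x(t)$ extends continuously to $J$. We complexify spaces when needed, with scalar products linear in the first argument.

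\begin{Def}[\cite{Cla}]
For a locally Lipschitz function $h:\Hb\to\R$, set
\[
h^0(x;v)=\limsup_{x'\to x,\ s\downarrow0}\frac{h(x'+sv)-h(x')}{s},\qquad
\partial h(x)=\{f:\langle f,v\rangle\le h^0(x;v)\ \ \forall v\in\Hb\}.
\]
\end{Def}
The function $h^0(\cdot\,;v)$ is upper semicontinuous. The set $\partial h(x)$ is nonempty, convex and weakly compact, with support function $h^0(x;\cdot)$ \cite[Section 2.1]{Cla}.

Let $\xi_\alpha(\theta)=\sum_{n\ge0}(-\theta)^n/(n!\,\Gamma(1-\alpha-n\alpha))$. This entire function is a probability density on $[0,\infty)$. It and its derivatives are Wright functions, and they decrease faster than any power as $\theta\to+\infty$ \cite{GLM}. Put
\[
\cT_\alpha(t)=\alpha\int_0^\infty\theta\xi_\alpha(\theta)\cT(t^\alpha\theta)\dd\theta,\qquad P(t)=t^{\alpha-1}\cT_\alpha(t)\qquad(t>0),
\]
and $P(t)=0$ for $t\le0$. It is standard (see \cite{LL}) that
\begin{equation}\label{Pfacts}
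\|P(t)\|\le\frac{Mt^{\alpha-1}}{\Gamma(\alpha)},\qquad \int_0^\infty e^{-pt}P(t)\dd t=(p^\alpha-\rA)^{-1}\quad(p>0).
\end{equation}
The scalar version of $P$ is $e_\lambda(t)=t^{\alpha-1}E_{\alpha,\alpha}(\lambda t^\alpha)$, where $E_{\alpha,\alpha}$ is the Mittag-Leffler function. Its Laplace transform is $(p^\alpha-\lambda)^{-1}$ for large $p$. By \cite[Theorem 1.3]{Pod},
\begin{equation}\label{ML}
E_{\alpha,\alpha}(\zeta^\alpha)=\frac1\alpha\zeta^{1-\alpha}e^\zeta-\frac{\zeta^{-2\alpha}}{\Gamma(-\alpha)}+O(|\zeta|^{-3\alpha}),\qquad|\zeta|\ge1,\quad|\arg\zeta|\le\frac{3\pi}4 .
\end{equation}
We write $\cV g(t)=\int_0^tP(t-s)g(s)\dd s$. Since $\alpha>\frac12$, the operator $\cV$ is bounded from $L^2(J,\Hb)$ to $C(J,\Hb)$.

\begin{Def}
A function $x\in C_{1-\alpha}(J,\Hb)$ is a \emph{mild solution} of \eqref{P} if
\[
x=P(\cdot)\cN x+\cV(\rB u+f)
\]
for some $f\in L^2(J,\Hb)$ with $f(t)\in\partial F(t,x(t))$ a.e. The \emph{reachable set} consists of the values $x(b)$ of all mild solutions for all controls. System \eqref{P} is \emph{approximately controllable} if this set is dense in $\Hb$.
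\end{Def}

\begin{Ass}\label{ass}\leavevmode
\begin{enumerate}
\item[(H1)] $\cT_\alpha(t)$ is compact for $t>0$.
\item[(H2)] $F(\cdot,x)$ is measurable for every $x\in\Hb$.
\item[(H3)] $F(t,\cdot)$ is locally Lipschitz, and $\|f\|\le L$ for all $t$, $x$ and $f\in\partial F(t,x)$.
\item[(H4)] If $\rB^*\cT(s)^*\phi=0$ for all $s\ge0$, then $\phi=0$.
\end{enumerate}
\end{Ass}
Conditions (H1)--(H3) are among those of \cite[Theorem 4.1]{GD}, and under them and \eqref{GDcond} our definitions agree with those of \cite{GD}. Condition (H4) does not involve $\cN$. By duality, the formula for $P$ and part (i) of the next lemma, it is equivalent to approximate controllability of \eqref{P} with $F=0$ and $\cN=0$.

\begin{lem}\label{basic}\leavevmode
\begin{enumerate}
\item[(i)] $P$ extends holomorphically, in operator norm, to a sector around $(0,\infty)$. If \textup{(H4)} holds and $\rB^*P(t)^*\phi=0$ a.e. on a subinterval of $(0,\infty)$, then $\phi=0$.
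\item[(ii)] If \textup{(H1)} holds, then $\cK=\int\rC(t)P(t)\dd\mu(t)$ is compact. Moreover, $g_n\rightharpoonup g$ in $L^2(J,\Hb)$ implies $\cV g_n(t)\to\cV g(t)$ for every $t$, and $\cN\cV g_n\to\cN\cV g$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Fix $\frac\pi2<\vartheta<\frac\pi{2\alpha}$. Since $\|(\lambda-\rA)^{-1}\|\le M/\re\lambda$, the function $(p^\alpha-\rA)^{-1}$ is holomorphic and $O(|p|^{-\alpha})$ for $|\arg p|\le\vartheta$. Laplace inversion along the boundary of this sector gives the extension. Hence $\rB^*P(\cdot)^*\phi$ vanishes on $(0,\infty)$ if it vanishes on a subinterval. Then $\rB^*(\lambda-\rA^*)^{-1}\phi=0$ for $\lambda>0$ by \eqref{Pfacts}, and so $\rB^*\cT(\cdot)^*\phi=0$.

(ii) The operator $\cK$ is a Bochner integral of compact operators. By (i), $P$ is a limit in $L^2(J,\mathcal L(\Hb))$ of step functions with compact values. Hence $g\mapsto\cV g(t)$ is compact. The last assertion follows by dominated convergence.
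\end{proof}

\section{\textbf{Existence of Mild Solution}}

This section contains the standard fixed point argument, in a form that also serves for controllability. Let $\cB=\{f\in L^2(J,\Hb):\|f(t)\|\le L\text{ a.e.}\}$. With the weak topology, $\cB$ is convex, compact and metrizable.

\begin{lem}\label{fix}
Assume \textup{(H2)} and \textup{(H3)}. Let $f\mapsto x_f$ map $\cB$ into $C_{1-\alpha}(J,\Hb)$, and suppose that $f_n\rightharpoonup f$ implies $x_{f_n}(t)\to x_f(t)$ for all $t\in(0,b]$. Then some $f\in\cB$ satisfies $f(t)\in\partial F(t,x_f(t))$ a.e.
\end{lem}
\begin{proof}
Let $\Phi(f)=\{g\in\cB:g(t)\in\partial F(t,x_f(t))\text{ a.e.}\}$, a convex set. For each $v$ the function $t\mapsto F^0(t,x_f(t);v)$ is measurable, because the upper limit defining it can be taken over a countable set of increments. A multifunction with nonempty convex weakly compact values in $\Hb$ and measurable support functions has a measurable selection \cite[Chapter III]{CV}. Thus $\Phi(f)\ne\emptyset$.

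Let $f_n\rightharpoonup f$, $g_n\in\Phi(f_n)$ and $g_n\rightharpoonup g$. For $v\in\Hb$ and measurable $J'\subset J$, Fatou's lemma gives
\[
\int_{J'}\langle g,v\rangle\dd t\le\limsup_n\int_{J'}F^0(t,x_{f_n}(t);v)\dd t\le\int_{J'}F^0(t,x_f(t);v)\dd t .
\]
Taking $v$ in a countable dense set, we get $g\in\Phi(f)$. So $\Phi$ has closed graph and nonempty convex values in the compact convex set $\cB$. By the Kakutani--Fan theorem \cite{Fan} it has a fixed point.
\end{proof}

\begin{theorem}\label{exist}
Assume \textup{(H1)--(H3)} and $\|\rC\|_\mu<\Gamma(\alpha)/M$. Then \eqref{P} has a mild solution for every control.
\end{theorem}
\begin{proof}
By \eqref{Pfacts}, $\|\cK\|<1$. Put $z_f=(I-\cK)^{-1}\cN\cV(\rB u+f)$ and $x_f=P(\cdot)z_f+\cV(\rB u+f)$. Then $\cN x_f=z_f$. Apply Lemmas \ref{basic}(ii) and \ref{fix}.
\end{proof}

\section{\textbf{Approximate Controllability Results}}

\begin{theorem}\label{pos}
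Assume \textup{(H1)--(H4)}. System \eqref{P} is approximately controllable in each of the following cases.
\begin{enumerate}
\item[(a)] Every $\rC(t)$ is a real multiple of the identity.
\item[(b)] The support of $\mu$ is finite.
\item[(c)] $\rA$ is self-adjoint and negative definite with compact resolvent, $\supp\mu\ne J$, and $\|\rC\|_\mu<\Gamma(\alpha)/2$.
\end{enumerate}
\end{theorem}

In cases (a) and (b) the operator $I-\cK$ need not be invertible. Some controls may then have no mild solution, and the control has to be chosen so that one exists.

For $z\in\Hb$ and $u\in L^2(J,\Ub)$ put $x_{z,u}=P(\cdot)z+\cV\rB u$. We first reduce the theorem to a uniqueness statement for the pairs $(\phi,\psi)\in\Hb\times\Hb$ that satisfy
\begin{equation}\label{ann}
\langle x_{z,u}(b),\phi\rangle+\langle\cN x_{z,u}-z,\psi\rangle=0\qquad\text{for all }z,u .
\end{equation}

\begin{lem}\label{reduce}
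Assume \textup{(H1)--(H3)}. If \eqref{ann} implies $\phi=\psi=0$, then \eqref{P} is approximately controllable.
\end{lem}
\begin{proof}
On $\Hb\times L^2(J,\Ub)$ define $\Lambda_1(z,u)=z-\cN x_{z,u}$ and $\Lambda_2(z,u)=x_{z,u}(b)$. By hypothesis, $(\Lambda_1,\Lambda_2)$ has dense range in $\Hb\times\Hb$. The range of $\Lambda_1$ contains that of $I-\cK$, which is closed and of finite codimension. So the range of $\Lambda_1$ is closed. Hence $\Lambda_1$ is onto and has a bounded right inverse $\Lambda_1^\dagger$.

Given $v\in\Hb$, choose $\omega_n$ with $\Lambda_1\omega_n\to0$ and $\Lambda_2\omega_n\to v$. The vectors $\omega_n-\Lambda_1^\dagger\Lambda_1\omega_n$ lie in $\ker\Lambda_1$, and their images under $\Lambda_2$ tend to $v$. Thus $\Lambda_0=\Lambda_2|_{\ker\Lambda_1}$ has dense range. As in \cite{Mah03}, put $\mathrm R_a=(aI+\Lambda_0\Lambda_0^*)^{-1}$ for $a>0$. The contractions $a\mathrm R_a$ tend strongly to $0$ as $a\downarrow0$, hence uniformly on compact sets.

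Fix a target $x_1\in\Hb$. For $f\in\cB$ set
\[
q_f=x_1-\cV f(b)-\Lambda_2\Lambda_1^\dagger\cN\cV f,\qquad
(z_f,u_f)=\Lambda_1^\dagger\cN\cV f+\Lambda_0^*\mathrm R_aq_f,
\]
and $x_f=x_{z_f,u_f}+\cV f$. Then
\[
z_f=\cN x_f,\qquad x_f(b)=x_1-a\mathrm R_aq_f .
\]
By Lemma \ref{basic}(ii), the set $\{q_f:f\in\cB\}$ is compact and Lemma \ref{fix} applies. For every $a>0$ we obtain a mild solution $x_f$, and its final value tends to $x_1$ as $a\downarrow0$.
\end{proof}

The next lemma is the main step in case (a).

\begin{lem}\label{zeros}
Let $\fm$ be a signed measure on $(0,b]$ with $\int t^{\alpha-1}\dd|\fm|<\infty$. Let $g$ be bounded and holomorphic on $\{\re\lambda>1\}$. Suppose that
\[
g(\lambda)\Big(1-\int e_\lambda\dd\fm\Big)=0\qquad\text{whenever }\re\lambda>1\text{ and }e_\lambda(b)=0 .
\]
Then $g\equiv0$.
\end{lem}
\begin{proof}
\textbf{Step 1: The zeros.} Their asymptotic behaviour is classical \cite{PS}; we derive the form we need. Choose $c_0\in\mathbb C$ with $(2\pi i)^{1+\alpha}e^{c_0}=\alpha/\Gamma(-\alpha)$. For large $j$ and $\zeta=2\pi ij-(1+\alpha)\log j+c_0+\sigma$ with $|\sigma|\le1$, formula \eqref{ML} gives
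\[
\Gamma(-\alpha)\zeta^{2\alpha}E_{\alpha,\alpha}(\zeta^\alpha)=e^\sigma-1+O(j^{-\alpha}).
\]
By Rouch\'e's theorem, the left side has a zero
\[
\zeta_j=2\pi ij-(1+\alpha)\log j+c_0+O(j^{-\alpha}).
\]
For large $j$ the numbers $\lambda_j=(\zeta_j/b)^\alpha$ are distinct and $e_{\lambda_j}(b)=0$. Moreover $\arg\lambda_j\to\alpha\pi/2<\pi/2$, so both $\re\lambda_j$ and $|\lambda_j|$ are comparable to $j^\alpha$.

\textbf{Step 2: Averaging.} For large $N$ let $a_N=\frac1N\sum_{N\le j<2N}e_{\lambda_j}$. We claim that $a_N(t)\to0$ for each $t\in(0,b]$, and that
\begin{equation}\label{avg}
a_N(t)=O(t^{\alpha-1}),\qquad e_{\lambda_j}(t)=O(N^{1-\alpha}+t^{\alpha-1})\quad(N\le j<2N),
\end{equation}
uniformly in $N$ and $t$. Put $s=t/b$, so that $e_{\lambda_j}(t)=t^{\alpha-1}E_{\alpha,\alpha}((s\zeta_j)^\alpha)$. If $Ns\le1$, then $s\zeta_j$ is bounded and \eqref{avg} is clear. If $Ns>1$, then \eqref{ML} and Step 1 give
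\[
e_{\lambda_j}(t)=\frac{e^{c_0s}}\alpha\Big(\frac{2\pi i}b\Big)^{1-\alpha}j^{1-\alpha-(1+\alpha)s}e^{2\pi ijs}
+O(N^{1-2\alpha})+O\big(t^{\alpha-1}(Ns)^{-2\alpha}\big).
\]
This proves the second bound in \eqref{avg}. The power of $j$ in the main term is monotone in $j$. For $s\le\frac12$, summation by parts therefore shows that the average of the main terms is
\[
O(N^{-\alpha}/s)=O\big(t^{\alpha-1}(Ns)^{-\alpha}\big).
\]
For $s>\frac12$, each main term is $O(N^{(1-3\alpha)/2})$. Since $\alpha>\frac12$, the claim follows. By dominated convergence,
\begin{equation}\label{tozero}
\int a_N\dd\fm\to0 .
\end{equation}

\textbf{Step 3: The Blaschke condition.} Suppose $g\not\equiv0$. Its zeros satisfy $\sum(\re\lambda-1)/(1+|\lambda|^2)<\infty$. Hence the set $\mathcal E=\{j:g(\lambda_j)=0\}$ satisfies $\sum_{j\in\mathcal E}j^{-\alpha}<\infty$, and so it has $o(N^\alpha)$ elements in $[N,2N)$. For these elements, $\int e_{\lambda_j}\dd\fm=O(N^{1-\alpha})$ by \eqref{avg}. For all other $j$ in $[N,2N)$ the integral equals $1$. Therefore
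\[
\int a_N\dd\fm=1+N^{-1}\,o(N^\alpha)\,O(N^{1-\alpha})\to1,
\]
which contradicts \eqref{tozero}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{pos}]
Let $(\phi,\psi)$ satisfy \eqref{ann}. By Lemma \ref{reduce}, it suffices to show $\phi=\psi=0$.

\textbf{Case (a).} Write $\cN x=\int x\dd\fm$, with $\fm$ as in Lemma \ref{zeros}. Identity \eqref{ann} extends to complex $z$ and $u$. For $v\in\Ub$ and $\re\lambda>1$, take $z=(\lambda-\rA)^{-1}\rB v$ and $u=e_\lambda v$. Then $x_{z,u}=e_\lambda z$, because the Laplace transform of $x_{z,u}$ on $(0,\infty)$ is
\[
(p^\alpha-\rA)^{-1}\big[z+(p^\alpha-\lambda)^{-1}(\lambda-\rA)z\big]=(p^\alpha-\lambda)^{-1}z .
\]
Put $g_\phi(\lambda)=\langle(\lambda-\rA)^{-1}\rB v,\phi\rangle$, and define $g_\psi$ likewise. Both functions are bounded and holomorphic for $\re\lambda>1$, and \eqref{ann} becomes
\[
e_\lambda(b)g_\phi(\lambda)=g_\psi(\lambda)\Big(1-\int e_\lambda\dd\fm\Big).
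\]
Lemma \ref{zeros} gives $g_\psi\equiv0$, and then $g_\phi\equiv0$. Since $v$ is arbitrary, uniqueness of the Laplace transform and (H4) give $\phi=\psi=0$.

\textbf{Case (b).} Write $\cN x=\sum_{k=1}^m\rC_kx(t_k)$ with $0=t_0<t_1<\dots<t_m=b$, allowing $\rC_m=0$. Put $\phi_k=\rC_k^*\psi$ for $k<m$, and $\phi_m=\rC_m^*\psi+\phi$. Taking $z=0$ in \eqref{ann}, we get
\[
\sum_{k:\,t_k>s}\rB^*P(t_k-s)^*\phi_k=0\qquad\text{for a.e. }s\in J .
\]
Lemma \ref{basic}(i), applied on $(t_{k-1},t_k)$ for $k=m,m-1,\dots,1$ in turn, shows that every $\phi_k$ vanishes. Now \eqref{ann} reads $\langle z,\psi\rangle=0$ for all $z$. So $\psi=0$, and $\phi=\phi_m=0$.

\textbf{Case (c).} Here $M=1$ and $P(t)$ is self-adjoint. Taking first $u=0$ and then $z=0$ in \eqref{ann}, we obtain
\begin{gather}
\psi=P(b)\phi+\int P(t)\rC(t)^*\psi\dd\mu(t),\label{adj1}\\
\rB^*\Big[P(b-s)\phi+\int P(t-s)\rC(t)^*\psi\dd\mu(t)\Big]=0\qquad\text{for a.e. }s\in J.\label{adj2}
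\end{gather}
Choose $0<t'<t''<b$ with $\mu((t',t''))=0$, and set
\[
g(\tau)=\rB^*\Big[P(\tau)\phi+\int_{[t'',b]}P(\tau-b+t)\rC(t)^*\psi\dd\mu(t)\Big],\qquad\tau>0 .
\]
By \eqref{adj2}, $g=0$ a.e. on $(0,b-t')$. By Lemma \ref{basic}(i), $g$ is analytic on $(b-t'',\infty)$. These intervals overlap, so $g=0$ a.e. on $(0,\infty)$. Taking the Laplace transform gives $\rB^*(p^\alpha-\rA)^{-1}\Psi(p)=0$ for $p>0$, where
\[
\Psi(p)=\phi+\int_{[t'',b]}e^{-p(b-t)}\rC(t)^*\psi\dd\mu(t)
\]
is entire. The function $\zeta\mapsto\rB^*(e^{\alpha\zeta}-\rA)^{-1}\Psi(e^\zeta)$ is meromorphic on $\mathbb C$ and vanishes on $\R$. Hence it vanishes identically.

The points $e^{i\pi l/\alpha}$ with $l$ odd form an orbit of the rotation by $2\pi/\alpha$, which is not the identity. Such an orbit is either dense in the circle, or finite with sum zero. So we can fix an odd $l$ with $\re e^{i\pi l/\alpha}\ge0$. Let $-\varkappa_n<0$ be the distinct eigenvalues of $\rA$, let $\Pi_n$ be the spectral projections, and put $p_n=\varkappa_n^{1/\alpha}e^{i\pi l/\alpha}$. The residue at $\zeta=(\log\varkappa_n+i\pi l)/\alpha$ gives $\rB^*\Pi_n\Psi(p_n)=0$. By (H4), $\rB^*$ is injective on each eigenspace, so $\Pi_n\Psi(p_n)=0$ for all $n$. This means that
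\[
\phi=-\int_{[t'',b]}W(b-t)\rC(t)^*\psi\dd\mu(t),\qquad W(s)=\sum_ne^{-p_ns}\Pi_n .
\]
Since $\re p_n\ge0$, we have $\|W(s)\|\le1$ for $s\ge0$. Thus $\|\phi\|\le b^{1-\alpha}\|\rC\|_\mu\|\psi\|$. Now \eqref{adj1} and \eqref{Pfacts} give $\|\psi\|\le2\|\rC\|_\mu\|\psi\|/\Gamma(\alpha)$. Hence $\psi=0$, and then $\phi=0$.
\end{proof}

\section{\textbf{Loss of Approximate Controllability}}

In this section $\Omega\subset\R^d$ is a bounded domain, $d\ge1$, $\Hb=L^2(\Omega)$, and $\rA$ is the Dirichlet Laplacian. Then $M=1$ and (H1) holds.

\begin{theorem}\label{neg}
Suppose that $\supp\mu=J$. Let $D\subset\Omega$ be open and nonempty, $\varepsilon>0$ and $n_0\in\mathbb N$. There is a Borel function $c\ge0$ on $(0,b]\times\Omega$, with $c(t,\cdot)\in C_c^\infty(D)$ and
\begin{equation}\label{small}
\int t^{\alpha-1}\|c(t,\cdot)\|_{C^{n_0}}\dd\mu(t)<\varepsilon,
\end{equation}
and there are an orthonormal sequence $(\phi^{(l)})_{l\ge1}$ in $\Hb$ and constants $M_l$, with the following property.

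Let $\rC(t)$ be multiplication by $c(t,\cdot)$. Suppose that every function in the range of $\rB$ vanishes on $D$, and that $F$ satisfies \textup{(H2)} and \textup{(H3)}. Then every mild solution of \eqref{P}, for every control, satisfies
\begin{equation}\label{slab}
|\langle x(b),\phi^{(l)}\rangle|\le M_lL\qquad(l\ge1).
\end{equation}
In particular, \eqref{P} is not approximately controllable. For $F=0$, the closure of the reachable set has infinite codimension.

If $\mu$ is Lebesgue measure, one can also require $c\in C^\infty(J\times\overline\Omega)$ and $\|c\|_{C^{n_0}(J\times\overline\Omega)}<\varepsilon$.
\end{theorem}

For $\varepsilon\le\Gamma(\alpha)$, Theorem \ref{exist} provides a mild solution for every control. So the failure does not come from a lack of solutions.

In reversed time $\tau=b-t$, the adjoint of the linear problem is formally
\[
{}^R\mathrm D^\alpha w=\Delta w+c(b-\tau,y)\,w(b,y)\,\nu,\qquad I^{1-\alpha}w|_{\tau=0}=\phi,
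\]
where $\nu$ is the image of $\mu$ under $t\mapsto b-t$. We construct a solution $w$ supported in a ball. Its initial datum oscillates on shells that accumulate at the boundary of the ball. The field leaving one shell is extremely small, and we cancel it by a source on the next shell. There $w(b,\cdot)$ is only polynomially small. The weight $c$ is the quotient of the source by $w(b,\cdot)$.

We work in $\R^d$. Let $G(s,y)=(4\pi s)^{-d/2}e^{-|y|^2/(4s)}$, and put
\[
K(\tau,y)=\alpha\tau^{\alpha-1}\int_0^\infty\theta\xi_\alpha(\theta)G(\tau^\alpha\theta,y)\dd\theta\quad(\tau>0),\qquad K(\tau,y)=0\quad(\tau\le0).
\]
Let $Q(\tau)$ be convolution with $K(\tau,\cdot)$. This is the operator $P(\tau)$ for the Laplacian on $\R^d$, and $\|K(\tau,\cdot)\|_{L^1}=\tau^{\alpha-1}/\Gamma(\alpha)$. For every $\kappa\ge0$ we have $(s\partial_s)^m\partial_y^\beta G=O(s^\kappa|y|^{-d-|\beta|-2\kappa})$. Since $\xi_\alpha$ has all moments,
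\[
\partial_\tau^m\partial_y^\beta K=O\big(\tau^{\alpha-1-m+\alpha\kappa}|y|^{-d-|\beta|-2\kappa}\big)\qquad(\tau>0).
\]
Thus $K$ is smooth on $\R\times(\R^d\setminus\{0\})$. Taking $\kappa=(m+1)/\alpha$ gives
\begin{equation}\label{Kest}
\partial_\tau^m\partial_y^\beta K(\tau,y)=O\big(|y|^{-d-|\beta|-2(m+1)/\alpha}\big)\qquad(\tau\le b).
\end{equation}

By a \emph{source} we mean an $L^2(\R^d)$-valued measure $\fM$ on $[0,b)$ for which the norm $\int(b-\sigma)^{\alpha-1}\dd|\fM|(\sigma)$ is finite. The convolution $(Q*\fM)(\tau)=\int Q(\tau-\sigma)\dd\fM(\sigma)$ is defined for a.e. $\tau\in J$ and for $\tau=b$. Both $Q*\fM\in L^1(J,L^2)$ and $(Q*\fM)(b)\in L^2$ depend continuously on $\fM$.

\begin{lem}\label{duh}
Let $\fM$ be a source and $w=Q*\fM$.
\begin{enumerate}
\item[(i)] For a.e. $\tau$ and for $\tau=b$, we have $w=\Delta I^\alpha w+I^\alpha\fM$ as distributions on $\R^d$. No other element of $L^1(J,L^2(\R^d))$ satisfies this equation a.e.
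\item[(ii)] If $\fM$, $w$ and $w(b)$ are supported, in the space variable, in a compact subset of $\Omega$, then $w=P*\fM$ for a.e. $\tau$ and for $\tau=b$.
\end{enumerate}
\end{lem}
\begin{proof}
For $\varkappa\ge0$ we have $e_{-\varkappa}=\tau^{\alpha-1}/\Gamma(\alpha)-\varkappa I^\alpha e_{-\varkappa}$. Let $\fm$ be a scalar measure with the integrability of a source. By Fubini's theorem, $v=e_{-\varkappa}*\fm$ satisfies
\begin{equation}\label{volt}
v=-\varkappa I^\alpha v+I^\alpha\fm
\end{equation}
a.e. and at $b$. This Volterra equation has only one solution in $L^1(J)$. Part (i) follows by the Fourier transform in $y$.

For (ii), let $e$ be a Dirichlet eigenfunction with eigenvalue $-\varkappa$. Test (i) against $e$ multiplied by a function in $C_c^\infty(\Omega)$ that equals $1$ near the compact set. It follows that $\langle w,e\rangle$ satisfies \eqref{volt}, a.e. and at $b$, with $\fm=\langle\fM,e\rangle$. So does $\langle P*\fM,e\rangle$. The two functions agree a.e. by uniqueness, and then at $b$ by \eqref{volt}.
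\end{proof}

Fix $R>0$. For large $j$ put $\ell_j=2^{-j}$, $r_j=R-\ell_j$, and
\[
Y_j=\big\{y:\big||y|-r_j\big|\le\ell_j/8\big\},\qquad Z_j=\big\{y:\big||y|-r_j\big|\ge\ell_j/4\big\}.
\]
Then $Y_i\subset Z_j$ for $i\ne j$. A \emph{profile} is a smooth function $\Theta(s,\vartheta)$ on $\R^2$ that vanishes for $|s|\ge\frac18$ and is $2\pi$-periodic with mean zero in $\vartheta$. It defines the functions
\[
\Theta_j(y)=\Theta\Big(\frac{|y|-r_j}{\ell_j},\frac{|y|-r_j}{\ell_j^2}\Big),
\]
which are supported in $Y_j$ and satisfy $\|\Theta_j\|_{C^n}=O(\ell_j^{-2n})$.

\begin{lem}\label{osc}
Let $\Theta$ be a profile. As $j\to\infty$:
\begin{enumerate}
\item[(i)] $\|Q(\cdot)\Theta_j\|_{C^n(J\times Z_j)}=O(\ell_j^N)$ for all $n$ and $N$;
\item[(ii)] $\|Q(b)\Delta^2\Theta_j-\gamma\Theta_j\|_{L^\infty(\R^d)}\to0$, where $\gamma=\alpha b^{-1-\alpha}/\Gamma(1-\alpha)>0$.
\end{enumerate}
\end{lem}
\begin{proof}
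(i) Write $\Theta=\sum_{l\ne0}\widehat\Theta_l(s)e^{il\vartheta}$ and $\rho=r_j+\ell_js$. For $y\in Z_j$, polar coordinates give
\[
\partial_\tau^m\partial_y^\beta Q(\tau)\Theta_j(y)=\sum_{l\ne0}\int_{\mathbb S^{d-1}}\int_{-1/8}^{1/8}e^{ils/\ell_j}\,\ell_j\rho^{d-1}\widehat\Theta_l(s)\,(\partial_\tau^m\partial_y^\beta K)(\tau,y-\rho\omega)\dd s\dd\omega .
\]
Here $|y-\rho\omega|\ge\ell_j/8$ and $\partial_s\rho=\ell_j$. By \eqref{Kest}, each $s$-derivative of the last factor is $O(\ell_j^{-d-|\beta|-2(m+1)/\alpha})$, and this exponent does not depend on the order of the derivative. Each integration by parts in $s$ gains a factor $\ell_j/|l|$. This proves (i).

(ii) We have $Q(b)=\int_0^\infty\varrho(s)e^{s\Delta}\dd s$ with $\varrho(s)=\alpha b^{-1-\alpha}s\,\xi_\alpha(b^{-\alpha}s)$. Here $\varrho(0)=0$, $\varrho'(0)=\gamma$ and $\varrho''\in L^1(0,\infty)$. Since $e^{s\Delta}\Delta^2\Theta_j=\partial_s^2e^{s\Delta}\Theta_j$, two integrations by parts give
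\[
Q(b)\Delta^2\Theta_j=\gamma\Theta_j+K_0*\Theta_j,\qquad K_0=\int_0^\infty\varrho''(s)G(s,\cdot)\dd s\in L^1(\R^d).
\]
The functions $\Theta_j$ are uniformly bounded, and the measure of $Y_j$ tends to zero. Hence $K_0*\Theta_j\to0$ uniformly.
\end{proof}

\begin{proof}[Proof of Theorem \ref{neg}]
In Steps 1--5 we work in one closed ball contained in $D$. After a translation it is $\{|y|\le R\}$. We use the shells $Y_j$ with $j\ge j_0$, where $j_0$ will be large.

A sequence of numbers produced by the construction is called \emph{negligible} if, for every $N$, its $j$th term is at most $\ell_j^N$ for all $j\ge\max\{j_0,j_N\}$, where $j_N$ does not depend on $j_0$ or on the choices made in Step 2. Multiplication by a fixed power of $\ell_j^{-1}$, a shift of the index by one, and summation over $i\ge j$ all preserve this property.

\textbf{Step 1: The initial datum.} Fix $a\in C_c^\infty(-\frac18,\frac18)$ with $0\le a\le1$ and $a=1$ on $[-\frac1{16},\frac1{16}]$. Fix a smooth, odd, nondecreasing function $\eta$ with $\eta=0$ on $[-\frac14,\frac14]$ and $\eta=1$ on $[\frac12,\infty)$. Put
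\[
\Theta(s,\vartheta)=a(s)\cos\vartheta,\qquad\Xi=\eta\circ\Theta .
\]
Both change sign under $\vartheta\mapsto\vartheta+\pi$, so both are profiles. Let
\[
\phi_j=\ell_j^8\Delta^2\Theta_j,\qquad\phi=\sum_{j\ge j_0}\phi_j .
\]
The $\phi_j$ are nonzero and uniformly bounded, with disjoint supports, and $\|\phi_j\|_{L^2}=O(\ell_j^{1/2})$. Thus $0\ne\phi\in L^2(\Omega)$.

Put $X_j=\{r_j\le|y|\le r_j+\ell_j^2\}$ and $Y_j^*=\{|\Theta_j|\ge\frac14\}$. On $X_j$ we have $\Theta_j\ge\cos1>\frac12$ and $\Xi_j=1$. So $X_j\subset Y_j^*$, and $Y_j^*$ is a compact subset of the interior of $Y_j$. Fix a smooth $\chi$ with $\chi=1$ on $(-\infty,\frac14]$ and $\chi=0$ on $[\frac34,\infty)$, and put $\chi_j(y)=\chi((|y|-r_j)/\ell_j^2)$. The derivatives of $\chi_j$ are supported in $X_j$.

\textbf{Step 2: The correcting sources.} We define smooth functions $E_j$ on $J\times\R^d$, supported in $J\times X_j$, with $\varepsilon_j:=\|E_j\|_\infty\le1$. Start with $E_{j_0}=0$. Given $E_j$, put
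\[
S_j=E_j+\varepsilon_j\Xi_j .
\]
Then $S_j$ is supported in $J\times Y_j^*$, and
\begin{equation}\label{sign}
S_j\Theta_j\ge0 .
\end{equation}
We choose a step function $h_j\ge0$ on $[0,b)$ such that
\begin{equation}\label{hj}
\int(b-\sigma)^{\alpha-1}h_j\dd\nu\le\frac{b^\alpha}\alpha,\qquad
\big\|Q*\big(S_j(h_j\nu-\mathrm d\sigma)\big)\big\|_{C^j(J\times Y_{j+1})}\le\ell_j^{\,j}.
\end{equation}
For Lebesgue measure take $h_j=1$. In general, divide $[0,b)$ into the intervals $J_i=[(i-1)b/q,ib/q)$, $1\le i\le q$. Since $\supp\mu=J$, each has $\nu(J_i)>0$. Let $h_j=b/(q\nu(J_i))$ on $J_i$ for $i<q$, and $h_j=0$ on $J_q$. The integral in \eqref{hj} is then at most $\sum_{i=1}^{q-1}\frac bq(\frac{ib}q)^{\alpha-1}\le b^\alpha/\alpha$. For $\varphi\in C^1(J)$, the integrals of $\varphi$ against $h_j\nu$ and $\mathrm d\sigma$ differ by $O(\|\varphi\|_{C^1}/q)$. The function $(\tau,\sigma,y)\mapsto[Q(\tau-\sigma)S_j(\sigma)](y)$ is smooth on $J\times J\times Y_{j+1}$, because $Y_j$ and $Y_{j+1}$ are disjoint. So the second inequality in \eqref{hj} holds for large $q$.

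Now set
\begin{gather*}
\fM_j=\phi_j\delta_0+S_jh_j\nu,\qquad V_j=Q*(\fM_j-E_j\,\mathrm d\sigma),\\
E_{j+1}=-2\nabla\chi_{j+1}\cdot\nabla V_j-V_j\Delta\chi_{j+1}.
\end{gather*}
The function $V_j$ is smooth on $J\times(\R^d\setminus Y_j)$. Hence $E_{j+1}$ is smooth and supported in $J\times X_{j+1}$. Moreover,
\[
V_j(\tau)=\ell_j^8\Delta^2Q(\tau)\Theta_j+\varepsilon_j\int_0^\tau Q(\sigma)\Xi_j\dd\sigma+\Big[Q*\big(S_j(h_j\nu-\mathrm d\sigma)\big)\Big](\tau).
\]
By Lemma \ref{osc}(i), \eqref{hj} and $\varepsilon_j\le1$, the norms $\|V_j\|_{C^n(J\times Y_{j+1})}$ are negligible for every $n$. So are the norms
\[
\|E_{j+1}\|_{C^n}=O\big(\ell_j^{-2n-4}\|V_j\|_{C^{n+1}(J\times Y_{j+1})}\big).
\]
In particular $\varepsilon_{j+1}\le1$ if $j_0$ is large, and the induction continues. It follows that $\|S_j\|_{C^n(J\times\R^d)}$ is negligible for every $n$ as well.

\textbf{Step 3: The field vanishes outside the ball.} By Step 2 and \eqref{hj}, the series
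\[
\fM=\sum_{j\ge j_0}\fM_j=\phi\,\delta_0+\Big(\sum_{j\ge j_0}h_jS_j\Big)\nu
\]
converges in the norm of sources. Put $w=Q*\fM$ and $\psi=w(b)$.

Let $v=(\chi_{j+1}-1)V_j$. Multiply the equation for $V_j$ in Lemma \ref{duh}(i) by $\chi_{j+1}-1$, which vanishes near $Y_j$. This gives $v=\Delta I^\alpha v+I^\alpha E_{j+1}$. By uniqueness,
\[
Q*(E_{j+1}\,\mathrm d\sigma)=(\chi_{j+1}-1)V_j .
\]
Both sides are continuous in $\tau$, so the identity also holds at $\tau=b$. Since $Q*\fM_j=V_j+Q*(E_j\,\mathrm d\sigma)$ and $E_{j_0}=0$, we obtain
\[
\sum_{j=j_0}^{j_1}Q*\fM_j=\sum_{j=j_0}^{j_1}\chi_{j+1}V_j-Q*(E_{j_1+1}\,\mathrm d\sigma).
\]
The last term tends to zero as $j_1\to\infty$. Therefore
\begin{equation}\label{tele}
w=\sum_{i\ge j_0}\chi_{i+1}V_i\quad\text{in }L^1(J,L^2),\qquad\psi=\sum_{i\ge j_0}\chi_{i+1}V_i(b)\quad\text{in }L^2 .
\end{equation}
In particular, $w$ and $\psi$ vanish for $|y|>R$.

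\textbf{Step 4: A lower bound for $\psi$.} By the value of $\|K(\tau,\cdot)\|_{L^1}$ and the first inequality in \eqref{hj},
\[
\|V_i(b)-Q(b)\phi_i\|_{C^n(\R^d)}\le\frac{b^\alpha}{\Gamma(\alpha+1)}\big(\|S_i\|_{C^n}+\|E_i\|_{C^n}\big),
\]
which is negligible. By Lemma \ref{osc}(i), so is $\|Q(b)\phi_i\|_{C^n(Z_i)}$. On $Y_j$ we have $\chi_{i+1}=0$ for $i\le j-2$, and $\chi_{i+1}=1$ for $i\ge j$. The remaining cutoff satisfies $\|\chi_j\|_{C^n}=O(\ell_j^{-2n})$. Since $Y_j\subset Z_i$ for $i\ne j$, the second series in \eqref{tele} converges in every $C^n(Y_j)$, and
\[
\|\psi-Q(b)\phi_j\|_{C^n(Y_j)}\quad\text{is negligible for every }n .
\]
Also $\|Q(b)\phi_j\|_{C^n}=O(\ell_j^{-2n})$. If $j_0$ is large, Lemma \ref{osc}(ii) gives $|\ell_j^{-8}\psi-\gamma\Theta_j|\le\gamma/8$ on $Y_j$ for all $j\ge j_0$. Consequently,
\begin{equation}\label{low}
\psi\,\Theta_j>0\quad\text{and}\quad|\psi|\ge\frac\gamma8\,\ell_j^8\qquad\text{on }Y_j^* .
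\end{equation}

\textbf{Step 5: The weight.} Define $g_j=S_j/\psi$ on $J\times Y_j^*$, and $g_j=0$ elsewhere. Since $\psi$ is smooth and nonzero near $Y_j^*$, the function $g_j$ is smooth. By \eqref{sign} and \eqref{low}, $g_j\ge0$. By Step 4, the derivatives of $1/\psi$ of order at most $n$ are bounded on $Y_j^*$ by a fixed power of $\ell_j^{-1}$, once $j$ exceeds a bound independent of $j_0$. Hence $\|g_j\|_{C^n(J\times\R^d)}$ is negligible for every $n$. Set
\[
c(t,y)=\sum_{j\ge j_0}h_j(b-t)\,g_j(b-t,y)\ge0 .
\]
By \eqref{hj},
\[
\int t^{\alpha-1}\sum_{j\ge j_0}h_j(b-t)\|g_j\|_{C^n}\dd\mu(t)\le\frac{b^\alpha}\alpha\sum_{j\ge j_0}\|g_j\|_{C^n}.
\]
The right side is finite for every $n$. For $n=n_0$ it tends to $0$ as $j_0\to\infty$. Thus $c(t,\cdot)$ is smooth for $\mu$-a.e. $t$, and we redefine it as zero for the other $t$. Inequality \eqref{small} holds for large $j_0$. For Lebesgue measure we have $h_j=1$, so $c$ is smooth in $(t,y)$ and small in $C^{n_0}(J\times\R^d)$. In all cases,
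\begin{equation}\label{loop}
\fM=\phi\,\delta_0+c(b-\sigma,\cdot)\,\psi\,\nu .
\end{equation}

\textbf{Step 6: The obstruction.} By Step 3, Lemma \ref{duh}(ii) and \eqref{loop},
\begin{align*}
\psi&=P(b)\phi+\int P(t)\rC(t)\psi\dd\mu(t),\\
w(b-s)&=P(b-s)\phi+\int P(t-s)\rC(t)\psi\dd\mu(t)\qquad\text{for a.e. }s\in J .
\end{align*}
The operators $P(t)$ and $\rC(t)$ are self-adjoint. For $x=P(\cdot)z+\cV(\rB u+f)$, Fubini's theorem therefore gives
\[
\langle x(b),\phi\rangle+\langle\cN x,\psi\rangle=\langle z,\psi\rangle+\int_0^b\langle\rB u(s)+f(s),w(b-s)\rangle\dd s .
\]
For a mild solution, $z=\cN x$. Moreover, $\rB u(s)$ vanishes on the support of $w(b-s)$. Hence
\[
|\langle x(b),\phi\rangle|=\Big|\int_0^b\langle f(s),w(b-s)\rangle\dd s\Big|\le L\,\|w\|_{L^1(J,\Hb)} .
\]

Finally, choose infinitely many disjoint closed balls inside a compact subset of $D$. Carry out Steps 1--5 in the $l$th ball with $(2^{-l}\varepsilon,n_0+l)$ in place of $(\varepsilon,n_0)$, and let $c$ be the sum of the resulting weights. After a change on a $\mu$-null set of times, it has the stated regularity and size. Each $\psi$ is supported in its own ball, so \eqref{loop} remains true for this sum. The argument above thus applies to every ball. The functions $\phi$ have disjoint supports, and normalizing them gives \eqref{slab}.
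\end{proof}

Theorems \ref{pos}(c) and \ref{neg} together give an exact criterion.

\begin{cor}\label{dich}
Let $\rA$ be the Dirichlet Laplacian on $\Omega$, and assume \textup{(H2)--(H4)}. Suppose that all functions in the range of $\rB$ vanish on a fixed nonempty open subset of $\Omega$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\supp\mu\ne J$.
\item[(ii)] There is $\varepsilon>0$ such that \eqref{P} is approximately controllable for every weight $\rC$ that consists of multiplication operators and satisfies $\|\rC\|_\mu<\varepsilon$.
\end{enumerate}
When they hold, one can take $\varepsilon=\Gamma(\alpha)/2$.
\end{cor}

\section{\textbf{Application}}

\begin{Ex}\label{ex1}
Consider a heat conduction system of the type studied in \cite[Example 5.1]{GD}:
\begin{equation}\label{heat}
\begin{cases}
{}^R\mathrm D^{3/4}x(t,y)-\partial_y^2x(t,y)\in\mathbf 1_{(0,1)}(y)u(t)+\partial\mathfrak j(x(t,y)),&0<y<\pi,\\
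x(t,0)=x(t,\pi)=0,\qquad I^{1/4}x|_{t=0}=\cN x .
\end{cases}
\end{equation}
The control $u$ is scalar, and $\mathfrak j(r)=\min\{|r|,1\}$ is a nonsmooth and nonconvex potential. We read \eqref{heat} as \eqref{P} with $F(x)=\int_0^\pi\mathfrak j(x(y))\dd y$. Then (H1)--(H3) hold with $L=\sqrt\pi$. Condition (H4) holds because the eigenvalues are simple and $\int_0^1\sin(ny)\dd y=(1-\cos n)/n\ne0$ for all $n\ge1$. Our results give the following.
\begin{enumerate}
\item System \eqref{heat} is approximately controllable if $\cN x=\sum_{k=1}^\infty c_kx(t_k)$ with real constants such that $\sum|c_k|t_k^{-1/4}<\infty$. The same is true if $\cN x=\sum_{k=1}^mc_k(y)x(t_k,y)$ with arbitrary $c_k\in L^\infty(0,\pi)$.
\item Let the distinct times $t_k\in(0,b]$ be dense in $J$, and let $\varepsilon>0$. Apply Theorem \ref{neg} with $\mu=\sum2^{-k}\delta_{t_k}$. It gives nonnegative $c_k\in C_c^\infty(1,\pi)$ with $\sum\|c_k\|_\infty t_k^{-1/4}<\varepsilon$ such that \eqref{heat} with $\cN x=\sum_{k=1}^\infty c_k(y)x(t_k,y)$ is not approximately controllable. If the times are not dense and $\varepsilon\le\Gamma(3/4)/2$, there are no such coefficients.
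\item There are arbitrarily small smooth functions $c\ge0$ such that \eqref{heat} with $\cN x=\int_0^bc(t,y)x(t,y)\dd t$ is not approximately controllable. Controllability returns if the integral is replaced by any Riemann sum with nodes in $(0,b]$, or if $c$ is replaced by its spatial mean.
\end{enumerate}
\end{Ex}

\begin{Ex}\label{ex2}
Let $\Omega$ be a smooth bounded domain and $\rB u=\mathbf 1_\omega u$, where $\omega\subset\Omega$ is open and nonempty and $\Omega\setminus\overline\omega\ne\emptyset$. Condition (H4) follows from the analyticity of the eigenfunctions, so Corollary \ref{dich} applies.

For $\alpha=1$ the outcome is different. The heat equation is null controllable \cite{LR}. Hence there is $M_0$ such that every $z$ admits a control $u$ with $x_{z,u}(b)=0$ and $\sup_t\|x_{z,u}(t)\|\le M_0\|z\|$. Using this pair in \eqref{ann} with $z=\psi$ gives $\|\psi\|^2\le M_0\|\rC\|_\mu\|\psi\|^2$. If $\|\rC\|_\mu<1/M_0$, then $\psi=0$. Taking $u=0$ next gives $\cT(b)\phi=0$, so $\phi=0$. The proof of Lemma \ref{reduce} applies with $P=\cT$. Thus, for the classical heat equation, small weights preserve approximate controllability for every sampling measure.
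\end{Ex}

\section{\textbf{Conclusion}}

For $\frac12<\alpha<1$ and under (H1)--(H4), approximate controllability needs neither the smallness in \eqref{GDcond} nor a separate hypothesis on the linear nonlocal system. The finite scalar sum may be replaced by any scalar measure that integrates $t^{\alpha-1}$, or by any finite sum with bounded operator coefficients. For fractional diffusion with controls that avoid an open set, the two extensions cannot be made together. Arbitrarily small space-dependent weights can destroy approximate controllability exactly when the sampling measure has full support. We have not determined whether the constant $\Gamma(\alpha)/2$ in Theorem \ref{pos}(c) is optimal.

\end{document}
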